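# Causal discovery across many environments with few samples each: tight bounds for discrete models with reused mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The S-FCI algorithm of Li, Jaber and Bareinboim orients causal edges by finding pairs of domains that share a mechanism. Its guarantee presumes exact distributions. With finite samples and many domains, unrelated mechanisms look equal by chance. We determine the cost of this effect for a fixed number of $d$-valued variables without latent confounders. Each variable has $k$ mechanisms, drawn from an unknown bounded density. Each of $N$ domains picks its mechanisms independently and uniformly, and supplies $m$ samples. For $m$ and $k$ above a constant, the minimax number of domains needed to recover the causal diagram is $\Theta(\sqrt k+k/m^{D/4})$, where $D$ is an explicit dimension attached to its Markov equivalence class, assumed not to be a singleton. The S-PAG, which S-FCI outputs, is polynomially more expensive: for $C\sqrt k\le N\le k$, it takes $m\asymp N^{4/(d-1)}$ up to a logarithm. For two binary variables, the least total sample sizes are of order $k$ for the diagram and, up to a logarithm, $k^{5/2}$ for the S-PAG. Our optimal algorithm works with a constant number of samples per domain, even in cases where no method can reliably name one pair of domains that share a mechanism.

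## 1 Introduction

Data from several laboratories, hospitals or species can reveal causal directions that no single dataset determines. If two domains agree on $P(y\mid x)$ and disagree on $P(x)$, faithfulness implies that the edge between $X$ and $Y$ points to $Y$. Li, Jaber and Bareinboim [1], building on [2], turn this observation into a general theory. They attach an S-node to each of the $\binom N2$ pairs of domains. Their algorithm, S-FCI, learns which variables each S-node points to and then orients edges. The result is an equivalence class called the S-PAG.

With exact distributions, another domain can only add information. With finite samples, it also adds $N$ chances for an accidental near-invariance. This raises two questions. How much data does any method need in order to exploit cross-domain invariances? Is it efficient to learn the S-nodes first?

Earlier work treats the number of domains and their size separately. Perry et al. [3] bound the number of domains when the tests are exact. Guo et al. [4] prove identifiability from two samples per domain, given the law of a domain and a faithfulness condition. Uhler et al. [6] show that near-violations of faithfulness are common in a single domain. Goddard et al. [7] give finite-sample lower bounds for invariant causal prediction, where all domains share the target's mechanism. We know of no earlier matching bounds on the trade-off between $N$ and $m$ when the invariant pairs are unknown.

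| Object to learn | Requirement | Least total samples, two binary variables | Result |
|---|---|---|---|
| Causal diagram | $N\asymp\sqrt k+k/m^{D/4}$ | $k$ | Thms. 1, 3 |
| S-PAG, for $C\sqrt k\le N\le k$ | $m\asymp N^{4/(d-1)}$, up to $\log N$ | $k^{5/2}$, up to $\log k$ | Thm. 2 |

Table 1: Minimax rates in the model of Section 2, for $m$ and $k$ above a constant.

We answer both questions in a discrete Markovian model in which S-faithfulness holds almost surely (Table 1). Our contributions are as follows.

1. **Lower bounds.** We bound the data that any algorithm needs to orient an edge, to recover the S-PAG, or to find one missing S-edge. Markovian systems are a special case of those in [1], so these bounds apply to every refinement of S-FCI.
2. **An optimal learning algorithm.** We match the orientation bound for every Markov equivalence class, without knowing $k$ or the distribution of mechanisms. The algorithm never decides whether a particular pair of domains shares a mechanism.

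### 1.1 Preliminaries and Notation

The set $\mathbf V$ consists of $n$ variables with values in $[d]=\{1,\dots,d\}$, where $d\ge2$. A dataset is a table with one row per sample and one column per variable. We write TV for total variation distance and $\|\cdot\|$ for the Euclidean norm.

**Mechanisms.** Given a DAG $G$, a mechanism for $V$ is a conditional probability table $\theta_V(v\mid \mathbf{pa})$. These tables form a product of simplices of dimension
$$D_V=(d-1)\,d^{|\mathbf{Pa}(V)|}.$$
A *prior* assigns to each $V$ a distribution $\mu_V$ on its mechanisms. It is *$B$-bounded* if each $\mu_V$ has density at most $B$ relative to the uniform distribution.

**Selection diagrams.** The selection diagram adds to $G$ a node $S^{i,j}$ for each pair of domains, with $S^{i,j}\to V$ when the two domains use different mechanisms for $V$. Without latent variables, the S-PAG has the same adjacencies as the selection diagram.

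**Constants.** Unless stated otherwise, $c$, $C$ and implied constants are positive and depend only on $n$, $d$, $B$ and the error level $\varepsilon$. They may change from line to line.

## 2 Multi-domain Learning from Finite Samples

We work under three assumptions, discussed in Appendix A.3.

**Assumption (Shared Markovian structure).** All domains have the same DAG $G$, and there are no latent confounders. □

**Assumption (Random mechanisms).** Each variable $V$ has a *library* of $k$ independent draws from $\mu_V$. Libraries are independent, and the prior is $B$-bounded. □

**Assumption (Random domains).** Each of $N$ domains picks an independent uniform *label* in $[k]$ for each variable, and uses the corresponding mechanisms. The learner sees $m$ i.i.d. rows from each domain, but no labels or libraries. □

The resulting distributions are S-faithful almost surely. This follows from Meek's theorem (Fact 2 in the Appendix), applied to $G$ with a binary S-node added for one pair of domains at a time. The parameter $k$ measures how rare invariances are: about $N^2/(2k)$ of the S-edges into each variable are missing.

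**Definition 2.1 (Dimension of an equivalence class).** An edge $X\to Y$ is *covered* if $\mathbf{Pa}(Y)=\mathbf{Pa}(X)\cup\{X\}$. Let $\mathcal C$ be a Markov equivalence class with at least two DAGs. Its dimension $D$ is the least value of $D_Y$ over covered edges $X\to Y$ of DAGs in $\mathcal C$. □

Every such class has a covered edge [10]. For example, complete DAGs have $D=d(d-1)$.

**Definition 2.2 (Dirichlet prior [9]).** Under the Dirichlet prior, the vectors $\theta_V(\cdot\mid\mathbf{pa})$ are independent and Dirichlet, with all parameters equal to $a_V=d^{\,n-1-|\mathbf{Pa}(V)|}$. □

This is the law of the conditionals of a uniformly random joint table. Its density is bounded because $a_V\ge1$, and we take $B$ large enough to admit it. All proofs are in the Appendix.

### 2.1 Orienting an edge

The first lemma bounds how visible the reuse of mechanisms can be. Call a variable *fresh* if it draws a new mechanism from its prior in every domain, in place of using a library.

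**Lemma 1 (Reuse is hard to detect).** Let $\mathbb P$ and $\mathbb P'$ be two laws of the data that differ only in that $V$ uses a library under $\mathbb P$ and is fresh under $\mathbb P'$. Each other variable may be of either kind. Then
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\min\Big\{\frac{N^2}{2k},\ \frac{CNm^{D_V/4}}{k}\Big\}.\qquad\square$$

Under the Dirichlet prior, a covered edge with fresh endpoints can be reversed without changing the law of the data. This yields our first bound.

**Theorem 1 (Lower bound for orientation).** Let $\mathcal C$ have dimension $D$, and let $\varepsilon>0$. There is $c>0$ such that, whenever
$$N\le c\Big(\sqrt k+\frac{k}{m^{D/4}}\Big),$$
every learner recovers some $G\in\mathcal C$ with probability at most $1/2+\varepsilon$ under the Dirichlet prior. This holds even if the learner knows $\mathcal C$, $k$ and the prior. □

**Example 1.** Let $X\to Y$ be binary, so that $D=2$. Informally, $m$ rows place the mechanism of $Y$ in one of about $m$ cells of the unit square. About $N^2/m$ pairs of domains land in a common cell by chance, and this count fluctuates by $N/\sqrt m$. The $N^2/k$ invariant pairs stand out only when $N\gtrsim k/\sqrt m$. Theorem 1 says that no statistic does better. When $k\asymp N^2$, so that a few true invariances exist, every domain must supply $\Omega(N^2)$ rows. □

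### 2.2 Learning the S-nodes

The S-PAG also records which pairs of domains are invariant.

**Theorem 2 (Cost of the S-PAG).** For every $\varepsilon>0$ there are $c,C>0$ such that the following hold.

(a) Suppose the prior of some root of $G$ has density bounded away from zero on an open set, as the Dirichlet prior does. If $k\ge C$, $N\ge C\sqrt k$ and
$$m\le c\,\min(N,k)^{4/(d-1)},$$
then every learner outputs the correct S-PAG with probability at most $\varepsilon$, even when given $G$ and the libraries. Here $c$ and $C$ also depend on that prior.

(b) If $2\le N\le k$ and $m\ge CN^{4/(d-1)}\log N$, then a learner given $G$ can recover all S-edges with probability at least $1-\varepsilon$, for every $B$-bounded prior. □

For binary variables, the size of each domain must therefore grow like $N^4$ in this range. One might hope to settle for a few reliable invariances. When domains are small, this is also impossible.

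**Proposition 1 (No invariant pair can be named).** Under the Dirichlet prior, let $m\ge2$ and let $N$ be arbitrary. Suppose a learner names a variable $V$ and two domains $i\ne j$. The probability that the edge $S^{i,j}\to V$ is missing is at most $12n(m+1)^{2d^n}/k$. □

## 3 Causal Discovery Without Learning the S-nodes

Our algorithm transplants a column from one domain into another. If this is done along the true causal order, the result has exactly the law of an ordinary domain. Along a wrong order, it blurs a reused mechanism. The blur can be detected in aggregate even when no single reuse can.

Fix a small constant $\tau$, chosen in the Appendix, and put $m_1=\lfloor\tau m\rfloor$ and $m_2=\lfloor\tau m_1\rfloor$.

**Definition 3.1 (Natural and hybrid samples).** Let $\mathbf A\subset\mathbf V$ and $W\notin\mathbf A$.

- A *natural sample* consists of the first $m_1$ rows of a domain, restricted to $\mathbf A\cup\{W\}$.
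- A domain is *eligible* if every value of $\mathbf A$ occurs in it at least $m_1$ times.
- A *hybrid sample* takes its $\mathbf A$-columns from the first $m_1$ rows of a *recipient* domain. Its $t$-th row with $\mathbf A=\mathbf a$ takes its $W$-value from the $t$-th row with $\mathbf A=\mathbf a$ in an eligible *donor* domain. □

**Definition 3.2 (Signature).** Let $Y\in\mathbf A$ and $W\in\mathbf Z\subseteq(\mathbf A\cup\{W\})\setminus\{Y\}$. Given a sample, let $t_{y,\mathbf z}$ count the rows with $Y=y$ among the first $m_2$ rows with $\mathbf Z=\mathbf z$. The *signature* of the sample is the standard basis vector indexed by
$$\big(\lfloor t_{y,\mathbf z}/\sqrt{m_2}\rfloor\big)_{y<d,\ \mathbf z}.$$
If some $\mathbf z$ occurs fewer than $m_2$ times, the signature is the zero vector. □

---
**Algorithm 1: Learning a causal diagram from hybrid samples**

**Input:** The $N$ datasets and constants $\tau,\lambda$. **Output:** A DAG.

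**Phase I: Learn the equivalence class.** Estimate $\mathcal C$ from the first domain by any method that is consistent for each faithful distribution.

**Phase II: Eliminate DAGs.** For each $H$ in the estimated class, fix a topological order. For each variable $W$, with $\mathbf A$ its set of predecessors, and each $(Y,\mathbf Z)$ as in Definition 3.2, run this test.

1. Put $N'=\lfloor N/6\rfloor$. Use $N'$ domains for natural samples, $N'$ others as recipients, and the first $N'$ eligible domains among $4N'$ further ones as donors. If too few are eligible, skip the test.
2. Let $\Delta_t$ be the $t$-th natural signature minus the $t$-th hybrid signature. Compute
$$T=\sum_{t\ne u}\langle\Delta_t,\Delta_u\rangle,\qquad R=\sum_{t\ne u}\langle\Delta_t,\Delta_u\rangle^2 .$$
3. Reject $H$ if $T>\lambda\sqrt R$.

Return any DAG that was not rejected, or report failure if there is none.

---

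**Lemma 2 (Soundness).** Conditional on any libraries, each test rejects the true DAG with probability at most $2/\lambda^2$. □

**Theorem 3 (Optimality).** For every $\varepsilon>0$ there are $\tau,\lambda,C>0$ with the following property. Let $\mathcal C$ have dimension $D$. If $m,k\ge C$ and
$$N\ge C\Big(\sqrt k+\frac{k}{m^{D/4}}\Big),$$
then Algorithm 1 returns $G$ with probability at least $1-\varepsilon$, for every $G\in\mathcal C$ and every $B$-bounded prior. □

In particular, when $N\ge C\sqrt k$, Algorithm 1 supplies the DAG required by Theorem 2(b). The two bounds also determine how to divide a sampling budget.

**Corollary 1 (A transition at dimension four).** Fix $\varepsilon<1/4$. For large $k$, the least total sample size $Nm$ at which every $G\in\mathcal C$ can be recovered with probability $1-\varepsilon$, under all $B$-bounded priors, is
$$\Theta(k)\ \text{ if }D\le4,\qquad\Theta\big(k^{1/2+2/D}\big)\ \text{ if }D>4.$$
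The first rate is attained by $\Theta(k)$ domains of constant size. The second is attained by $\Theta(\sqrt k)$ domains of size $\Theta(k^{2/D})$. □

**Example 2.** Return to Example 1, under the Dirichlet prior. Algorithm 1 orients the edge from $O(k)$ rows in total. On the same data, any missing S-edge that a learner names is wrong with probability $1-O(1/k)$, by Proposition 1. A learner that takes $N\ge C\sqrt k$ domains, so that invariant pairs are likely to exist, and recovers their S-PAG needs $m=\Omega(k^2)$. It therefore uses $\Omega(k^{5/2})$ rows. □

## 4 Conclusions

For discrete Markovian systems with randomly reused mechanisms, we found the optimal trade-off between the number of domains and their size. The causal diagram can be learned from polynomially less data than the S-PAG, and Theorem 1 marks the limit of this improvement. The lower bounds remain valid when the learner must also allow for latent confounders. The optimal rate in that larger class is open.

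## References

[1] A. Li, A. Jaber, E. Bareinboim. "Causal discovery from observational and interventional data across multiple environments." NeurIPS, 2023.

[2] A. Jaber, M. Kocaoglu, K. Shanmugam, E. Bareinboim. "Causal discovery from soft interventions with unknown targets: characterization and learning." NeurIPS, 2020.

[3] R. Perry, J. von Kügelgen, B. Schölkopf. "Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis." NeurIPS, 2022.

[4] S. Guo, V. Tóth, B. Schölkopf, F. Huszár. "Causal de Finetti: on the identification of invariant causal structure in exchangeable data." NeurIPS, 2023.

[5] B. Huang et al. "Causal discovery from heterogeneous/nonstationary data." *JMLR* 21, 2020.

[6] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. "Geometry of the faithfulness assumption in causal inference." *Annals of Statistics* 41, 2013.

[7] A. Goddard, Y. Xiang, I. Soloveychik. "Lower bounds on the error probability for invariant causal prediction." arXiv:2206.14362, 2022.

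[8] L. Wendong, S. Buchholz, B. Schölkopf. "Algorithmic causal structure emerging through compression." arXiv:2502.04210, 2025.

[9] D. Heckerman, D. Geiger, D. M. Chickering. "Learning Bayesian networks: the combination of knowledge and statistical data." *Machine Learning* 20, 1995.

[10] D. M. Chickering. "A transformational characterization of equivalent Bayesian network structures." UAI, 1995.

[11] C. Meek. "Strong completeness and faithfulness in Bayesian networks." UAI, 1995.

[12] D. Dubhashi, D. Ranjan. "Balls and bins: a study in negative dependence." *Random Structures & Algorithms* 13, 1998.

[13] Y. M. Shtarkov. "Universal sequential coding of single messages." *Problems of Information Transmission* 23, 1987.

[14] L. Paninski. "A coincidence-based test for uniformity given very sparsely sampled discrete data." *IEEE Transactions on Information Theory* 54, 2008.

[15] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. "Optimal algorithms for testing closeness of discrete distributions." SODA, 2014.

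[16] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. "A kernel two-sample test." *JMLR* 13, 2012.

[17] D. Kunisky, J. Niles-Weed. "Strong recovery of geometric planted matchings." SODA, 2022.

[18] J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, F. Yang. "How useful is causal invariance for domain adaptation in finite-sample settings?" arXiv:2606.12680, 2026.

# Appendix

## A.1 Proofs

### A.1.1 Background results

**Fact 1 (Chickering [10]).** Reversing a covered edge gives a Markov equivalent DAG. If $G\ne H$ are Markov equivalent, then some covered edge of $G$ is reversed in $H$.

**Fact 2 (Meek [11]).** For a DAG on finite-valued variables, Lebesgue-almost every choice of mechanisms gives a faithful distribution.

**Fact 3 (Occupancy).** Throw $t\ge2$ balls independently. Suppose each of $J$ given bins receives a ball with probability at least $\pi$. Put $\nu=J\min(1,t\pi)^2/(4e)$. With probability at least $1-4/\nu$, at least $\nu/2$ of these bins hold two or more balls.

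*Proof.* Let $\pi'=\min(\pi,1/t)$. A bin holds two or more balls with probability at least $\binom t2\pi'^2(1-\pi')^{t-2}\ge(t\pi')^2/(4e)$. These events are negatively correlated [12], so the variance of their count is at most its mean. Apply Chebyshev's inequality. □

**Fact 4 (Shtarkov's sum [13]).** With $\theta$ ranging over distributions on $[d]$,
$$\sum_{x\in[d]^t}\sup_\theta\prod_{u=1}^t\theta(x_u)\le C(t+1)^{(d-1)/2}.$$

*Proof.* By Stirling's formula, the sequences with counts $t_1,\dots,t_d$ contribute at most $C\sqrt{t+1}/\prod_j\sqrt{t_j+1}$. The largest count is at least $t/d$, so it cancels the numerator up to a constant. Summing over each other count gives a factor of at most $2\sqrt{t+1}$. □

### A.1.2 Results from Section 2.1

**Proof of Lemma 1.** The labels of $V$ are all distinct with probability at least $1-N^2/(2k)$. Conditional on this event, the data have law $\mathbb P'$. This proves the first bound.

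For the second, condition on the mechanisms of all other variables and on the columns of the non-descendants of $V$. These have the same law under $\mathbb P$ and $\mathbb P'$, and are independent of the mechanisms of $V$. The columns of the proper descendants are generated from those of $V$ in the same way under both laws. It therefore suffices to compare the laws of the $V$-columns $x^1,\dots,x^N$.

Let $f_i(x\mid\theta)$ be the probability of column $x$ in domain $i$ under mechanism $\theta$, and let $f_i(x)=\int f_i(x\mid\theta)\,d\mu_V$. Under $\mathbb P'$, the columns are independent with laws $f_i$.

Under $\mathbb P$, condition further on the labels, mechanisms and columns of $V$ in the domains before $i$. Suppose they use $J\le i-1$ library entries $\theta_1,\dots,\theta_J$. The remaining entries still have law $\mu_V$, so $x^i$ has conditional law
$$g_i=f_i+\frac1k\sum_{j=1}^J\big(f_i(\cdot\mid\theta_j)-f_i\big).$$
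Given only the labels, the summands are independent and centered. Hence
$$\mathbb E\,\chi^2(g_i\,\|\,f_i)\le\frac{i-1}{k^2}\sum_x\frac{\int f_i(x\mid\theta)^2\,d\mu_V}{f_i(x)}\le\frac{i-1}{k^2}\sum_x\sup_\theta f_i(x\mid\theta).$$
The last sum factorizes over parent configurations, and Fact 4 bounds it by $Cm^{D_V/2}$. The chain rule, convexity of the Kullback–Leibler divergence, and $\mathrm{KL}\le\chi^2$ now give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\sum_{i=1}^N\mathbb E\,\chi^2(g_i\,\|\,f_i)\le\frac{CN^2m^{D_V/2}}{k^2}.$$
Pinsker's inequality completes the proof. □

**Proof of Theorem 1.** Choose $G\in\mathcal C$ with a covered edge $X\to Y$ such that $D_Y=D$. Let $H\in\mathcal C$ be obtained by reversing it. Write $\mathbb P_G,\mathbb P_H$ for the laws of the data, and $\mathbb Q_G,\mathbb Q_H$ for the laws in which $X$ and $Y$ are both fresh.

In $G$ we have $a_X=d\,a_Y$. For each value of the common parents, the table $\theta_X(x)\theta_Y(y\mid x)$ is therefore Dirichlet on $d^2$ cells, with all parameters $a_Y$. Indeed, normalizing $d^2$ independent Gamma$(a_Y)$ variables gives row sums and normalized rows that are independent, with exactly these laws. The tables for different parent values are independent.

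The same description holds in $H$, and every other variable keeps its parents and prior. Thus $\mathbb Q_G=\mathbb Q_H$. Four applications of Lemma 1, each to a mechanism of dimension at most $D$, give
$$\mathrm{TV}(\mathbb P_G,\mathbb P_H)\le4\min\Big\{\frac{N^2}{2k},\frac{CNm^{D/4}}k\Big\}.$$
The hypothesis implies $N\le2c\sqrt k$ or $N\le2ck/m^{D/4}$. For small $c$, the distance is at most $2\varepsilon$. The probabilities of success on $G$ and on $H$ then sum to at most $1+2\varepsilon$. □

### A.1.3 Results from Section 2.2

**Proof of Theorem 2(a).** Let $V$ be the root, and put
$$L=\max\big(k,m^{(d-1)/2}\big),\qquad\Lambda=\min(N,k)^2/L.$$
The hypotheses make $\Lambda$ as large as we wish.

Fix a small cube in the interior of the simplex on which the density is bounded below. Cut each side into $\lceil L^{1/(d-1)}\rceil$ equal parts. This gives $\Theta(L)$ subcubes, each of prior mass $\Omega(1/L)$ and with sides at most $m^{-1/2}$ times the original.

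If the cube is small enough, two mechanisms in one subcube have KL divergence at most $1/(2m)$. The laws of their $m$-row columns are then within total variation $1/2$. Each of the two laws is therefore an equal mixture of a *common component* and a remainder.

By Fact 3, with probability $1-O(1/\Lambda)$, at least $\Omega(k^2/L)$ subcubes contain two library entries. Choose a pair of entries in each. A domain picks a given pair and draws its column from the common component with probability $1/k$. By Fact 3 again, with probability $1-O(1/\Lambda)$, at least $\Omega(\Lambda)$ pairs receive two such domains.

Reveal the libraries, the data and the labels of all other variables. For each domain that used a common component, reveal this fact and its pair. For every other domain, reveal its $V$-label. The hidden labels remain independent and uniform within their pairs, because the other columns depend on them only through the $V$-column.

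Consider a pair that received two such domains, and let $i,j$ be the first two. The presence of $S^{i,j}\to V$ is a fair coin, and these coins are independent across pairs. The probability of success is thus at most $O(1/\Lambda)+2^{-\Omega(\Lambda)}$. □

**Proof of Theorem 2(b).** Put $\xi=C'\sqrt{\log N/m}$, with $C'$ a large constant. By Hoeffding's inequality, with probability at least $1-\varepsilon/2$, all empirical marginal probabilities in all domains are accurate to within $\xi$. The plug-in estimates of
$$P^i(v,\mathbf{pa})P^j(\mathbf{pa})-P^j(v,\mathbf{pa})P^i(\mathbf{pa})=P^i(\mathbf{pa})P^j(\mathbf{pa})\big(\theta^i_V-\theta_V^j\big)(v\mid\mathbf{pa})$$
are then accurate to within $4\xi$. Declare $S^{i,j}\to V$ if some estimate exceeds $4\xi$ in absolute value.

An error now requires that the two labels differ and that all the displayed quantities be at most $8\xi$ in absolute value. For a root, bounded density gives this event probability $O(\xi^{d-1})$.

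For a non-root, let $\mathbf{pa}_x=(x,\dots,x)$ and $\pi_x=P^i(\mathbf{pa}_x)P^j(\mathbf{pa}_x)$ for $x\in[d]$. Condition on labels that differ at $V$. Then $\theta^i_V$ is independent of $\theta^j_V$ and of the $\pi_x$. For any $0<s\le d-1$, the event has probability at most
$$C\,\mathbb E\prod_{x=1}^d\min(1,\xi/\pi_x)^{d-1}\le C\xi^{ds}\,\mathbb E\prod_{x=1}^d\pi_x^{-s}.$$
We have $P^i(\mathbf{pa}_x)\ge\prod_U\theta^i_U(x\mid x,\dots,x)$, where $U$ runs over the proper ancestors of $V$. For every $s'<1$, the expectation $\mathbb E\prod_x\theta_U(x\mid x,\dots,x)^{-s'}$ is at most $B$ times a finite product of Dirichlet integrals.

If domains $i$ and $j$ share no label, take $s=(d-1)/d$ to obtain $O(\xi^{d-1})$. They share some label with probability at most $n/k$. In that case take $s=(d-1)/(2d)$. Every mechanism then carries an exponent of at most $2s<1$, which gives $O(\xi^{(d-1)/2})$.

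Since $N\le k$, a union bound gives error probability $O(N^2\xi^{d-1}+N\xi^{(d-1)/2})$. The hypothesis on $m$ makes this at most $\varepsilon/2$. □

**Proof of Proposition 1.** Given the libraries and the data, all labels are independent. The posterior of the $V$-label of a domain is proportional to the likelihood $\prod_t\theta(v_t\mid\mathbf{pa}_t)$ of the corresponding library entry.

Let $\hat\theta$ maximize this likelihood over all tables, with uniform rows for unseen parent values. There are at most $(m+1)^{d^n}$ possible tables $\hat\theta$. Consider
$$U(\hat\theta)=\{(1-1/m)\hat\theta+\theta'/m:\ \theta'\text{ a mechanism}\}.$$
Each member has at least $(1-1/m)^m\ge1/4$ of the maximal likelihood.

The Dirichlet density at such a member is at least $m^{-(a_V-1)d^{|\mathbf{Pa}(V)|+1}}$ times the density at $\theta'$, and the Jacobian is $m^{-D_V}$. Hence $\mu_V(U(\hat\theta))\ge m^{-d^n}$.

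By Chebyshev's inequality and a union bound, all these sets contain at least $km^{-d^n}/2$ library entries, except with probability $4n(m+1)^{2d^n}/k$. Outside that event, no label has posterior probability above $8m^{d^n}/k$. By independence, the same bound holds for the probability that two named labels agree. Adding the two bounds proves the claim. □

### A.1.4 Results from Section 3

**Proof of Lemma 2.** Condition on the libraries and on the test not being skipped. The donors are then i.i.d. domains conditioned on eligibility.

For $H=G$, the set $\mathbf A$ contains all parents of $W$ and none of its descendants. The $\mathbf A$-columns of a domain are therefore independent of its $W$-label. Given both, the $W$-values are independent draws from $\theta_W$. Eligibility depends only on the $\mathbf A$-columns, so a donor's $W$-label is still uniform. It follows that hybrid and natural samples have the same law.

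The $\Delta_t$ are thus independent and symmetric. Multiplying them by independent uniform signs preserves their joint law and leaves $R$ unchanged. The average of $T^2$ over the signs is $2R$, and Markov's inequality gives the claim. □

**Proof of Theorem 3.**

*Proof idea.* A library of $k$ mechanisms perturbs the law of natural signatures by order $k^{-1/2}$. Under a wrong order, it perturbs the law of hybrid signatures by much less. The prior affects the two means, but a projection removes both while keeping almost all of the first perturbation.

*Step 1: Constants.* Put $\eta=\varepsilon/(40\,n!)$. An entry of a mechanism is below $t$ with probability at most $Bdt$. We can therefore choose $\tau$ so that all joint probabilities of a domain are at least $2\tau$, with probability at least $1-\eta$.

There are at most $n^22^n$ tests per DAG. By Lemma 2, we can choose $\lambda$ so that $G$ is rejected with probability at most $\varepsilon/3$.

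The error probability of Phase I is at most $B^n$ times its error probability under uniform mechanisms. The latter tends to zero as $m\to\infty$, by Fact 2 and dominated convergence. It remains to reject each of the fewer than $n!$ other DAGs in $\mathcal C$, each with probability at least $1-10\eta$.

*Step 2: Choice of test.* Fix $H\ne G$ in $\mathcal C$. By Fact 1, it reverses a covered edge $X\to Y$ of $G$. Let $\mathbf Z=\mathbf{Pa}_G(Y)$, let $W$ be the last member of $\mathbf Z$ in the order of $H$, and let $\mathbf A$ be the predecessors of $W$. Since $Y$ precedes $X$, we have $Y\in\mathbf A$, so this test is among those in Phase II. Put $M=m^{D_Y/2}\ge m^{D/2}$.

Given the libraries, let $\alpha$ be the probability that a domain is eligible, and let $\beta$ be the probability that a natural signature is nonzero. For large $m$, the choice of $\tau$ gives $\mathbb E\alpha,\mathbb E\beta\ge1-2\eta$. Hence $\alpha,\beta\ge1/2$, except with probability $8\eta$.

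Let $p$ and $q$ be the expected natural and hybrid signatures, given the libraries. Write $q=\tilde q/\alpha$. Here $\tilde q$ is the expected hybrid signature when the donor is unconditioned and an ineligible donor yields the zero vector.

*Step 3: Natural signatures fluctuate.* Let $w(\theta)$ be the expected signature of $m_2$ independent draws from $\theta(\cdot\mid\mathbf z)$ for each $\mathbf z$. This is a probability vector. Let $w_1,\dots,w_k$ be its values on the library of $Y$, and put $\bar w=\mathbb Ew_1$. Since $\mathbf Z$ is the true parent set of $Y$,
$$p=\beta p^\circ,\qquad p^\circ=\frac1k\sum_{a=1}^kw_a .$$

Each count has variance at most $m_2/4$. With probability at least $1/2$, all $D_Y$ counts lie within $\sqrt{D_Ym_2}$ of their means. This event covers a bounded number of signatures, so $\|w(\theta)\|^2\ge c_0>0$ for every $\theta$.

Under a uniform mechanism, the count vectors for different $\mathbf z$ are independent. Each is uniform on its $\binom{m_2+d-1}{d-1}$ values, of which a signature covers at most $(\sqrt{m_2}+1)^{d-1}$. By bounded density, every coordinate of $\bar w$ is therefore at most $C/M$. Jensen's inequality gives, for every fixed vector $u$,
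$$\mathbb E\langle u,w_1\rangle^2\le\sum_su_s^2\,\bar w_s\le C\|u\|^2/M.\tag{1}$$

Let $\Pi$ be the orthogonal projection onto the complement of $\mathrm{span}\{\bar w,\mathbb E\tilde q\}$. It is not random. We have
$$k^2\|\Pi p^\circ\|^2=\sum_a\|w_a\|^2-\sum_a\|(I-\Pi)w_a\|^2+\sum_{a\ne b}\langle\Pi w_a,\Pi w_b\rangle.$$
The first sum is at least $c_0k$. By (1), the second has mean $O(k/M)$. The vectors $\Pi w_a$ are independent and centered, so the third has mean zero and variance
$$2k(k-1)\,\mathbb E\langle\Pi w_1,w_2\rangle^2=O(k^2/M),$$
again by (1). Consequently,
$$\|\Pi p^\circ\|^2\ge\frac{c_0}{2k}\quad\text{with probability }1-O(1/M).\tag{2}$$

Also $\mathbb E\|p\|^2\le1/k+\|\bar w\|^2\le1/k+C/M$. Thus, except with probability $\eta$,
$$\|p\|\le C\big(k^{-1/2}+M^{-1/2}\big).\tag{3}$$

*Step 4: Hybrid signatures fluctuate less.* We claim that
$$\mathbb E\|\tilde q-\mathbb E\tilde q\|^2\le\frac{\gamma_m}{k}+\frac C{k^2},\tag{4}$$
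where $\gamma_m\to0$ as $m\to\infty$, uniformly in $k$ and the prior.

Draw two hybrid signatures $e,e'$ with unconditioned donors. Then $\mathbb E\langle e,e'\rangle$ equals $\mathbb E\|\tilde q\|^2$ if they use the same libraries, and $\|\mathbb E\tilde q\|^2$ if they use independent libraries. The left side of (4) is the difference.

Use the same labels in both experiments. If no variable has a label common to the two hybrids, the experiments have the same conditional law. Two or more label coincidences have probability $O(k^{-2})$. The remaining case is a single coincidence, between the two hybrids, and it has probability at most $4n/k$.

In that case, the hybrids use $4n-1$ independent mechanisms, whose joint density is at most $B^{4n-1}$. By dominated convergence, it suffices to prove that $\Pr(e=e'\ne0)\to0$ for almost every value of these mechanisms.

Given the mechanisms, the donor's successive $W$-values at $\mathbf A=\mathbf a$ begin an i.i.d. sequence with law $P^{\rm don}(w\mid\mathbf a)$. These sequences are independent for different $\mathbf a$. Extending them produces $m_1$ i.i.d. rows from
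$$Q(\mathbf a,w)=P^{\rm rec}(\mathbf a)\,P^{\rm don}(w\mid\mathbf a),$$
and these rows equal the hybrid sample whenever the donor is eligible. Define $Q'$ likewise for the second hybrid.

Equal nonzero signatures force the empirical frequencies to agree to within $m_2^{-1/2}$. By the law of large numbers, it is enough that the tables $Q(y\mid\mathbf z)$ and $Q'(y\mid\mathbf z)$ differ almost everywhere. Their difference is a rational function of the mechanisms, so we need only show that it is not identically zero.

The table $Q(y\mid\mathbf z)$ depends on both the recipient and the donor. To see this, let every variable other than $Y$ be uniform regardless of its parents. Give $Y$ the mechanism $r(y)$ in the recipient, and a positive doubly stochastic mechanism $K(w,y)$ in the donor. Then
$$Q(y\mid\mathbf z)\propto r(y)K(w,y).$$
This equals $K$ when $r$ is uniform, and equals $r$ when $K$ is uniform.

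The single shared mechanism belongs to only one of the first hybrid's two domains. Varying the other domain can therefore change $Q(y\mid\mathbf z)$ while leaving $Q'$ fixed. This proves (4).

*Step 5: The test rejects.* Since $\Pi\,\mathbb E\tilde q=0$,
$$\delta:=\|p-q\|\ge\beta\|\Pi p^\circ\|-\|\tilde q-\mathbb E\tilde q\|/\alpha.$$
By (2), (4) and Markov's inequality, $\delta\ge c/\sqrt k$ whenever $\alpha,\beta\ge1/2$, except on an event whose probability tends to zero as $m,k\to\infty$.

Fix libraries for which $\alpha\ge1/2$, $\delta\ge c/\sqrt k$ and (3) hold. By Chebyshev's inequality, enough donors exist with probability at least $1-1/N'$. Given this, the $\Delta_t$ are i.i.d. with mean $p-q$.

Put $\sigma=\|p+q\|\le2\|p\|+\delta$. We have $|\langle\Delta_1,\Delta_2\rangle|\le2$ and $\mathbb E|\langle\Delta_1,\Delta_2\rangle|\le\sigma^2$. Therefore $\mathbb E\langle\Delta_1,\Delta_2\rangle^2\le2\sigma^2$. In addition,
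$$\mathbb E\langle\Delta_1,p-q\rangle^2\le2\sum_s(p_s+q_s)(p_s-q_s)^2\le2\sigma\delta^2.$$
The variance formula for a U-statistic of order two now gives
$$\mathbb ET=N'(N'-1)\delta^2,\qquad\mathrm{Var}\,T\le4N'^2\sigma^2+8N'^3\sigma\delta^2,\qquad\mathbb ER\le2N'^2\sigma^2.$$

Let $\rho=\sigma/(N'\delta^2)$. By the inequalities of Chebyshev and Markov, $T>\mathbb ET/2>\lambda\sqrt R$ with probability $1-O(\rho+\rho^2)$. Finally, (3) gives
$$\rho\le\frac{2\|p\|}{N'\delta^2}+\frac1{N'\delta}=O\Big(\frac{\sqrt k+k/\sqrt M}{N}\Big).$$
Apart from events of total probability $9\eta$, every failure probability above tends to zero as the constant in the theorem grows. Hence $H$ is rejected with probability at least $1-10\eta$. □

**Proof of Corollary 1.** Theorem 1 requires $Nm\ge c(m\sqrt k+km^{1-D/4})$. For $D\le4$, the second term is at least $k$. For $D>4$, the first term is at least $k^{1/2+2/D}$ when $m\ge k^{2/D}$, and the second is at least that large otherwise. Theorem 3 attains these bounds with $m$ constant and with $m=\lceil k^{2/D}\rceil$, respectively. □

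## A.2 Comparisons with Other Works

**S-FCI [1].** Its soundness theorem concerns exact distributions and is unaffected. Theorem 2 and Proposition 1 limit the accuracy of its S-edges under any choice of statistical tests. They do not assert that a particular implementation orients edges incorrectly.

**Independent changes [4, 5].** Testing a causal order through the independence of its mechanisms across domains is an idea from these works. With fresh Dirichlet mechanisms that signal vanishes, because $\mathbb Q_G=\mathbb Q_H$. We quantify the signal that reuse creates, and show that no bounded prior can cancel it.

**Other finite-sample studies [8, 18].** Wendong et al. select causal models by compressing shared mechanisms. Kostin et al. study the value of invariance for prediction in a new domain. Our concern is the minimax cost of recovering the diagram.

**Statistical techniques.** The statistic $T$ is the standard collision, or kernel, two-sample statistic [15, 16]. The square-root gain from counting collisions is familiar from uniformity testing [14]. The exponent in Theorem 2 parallels the threshold for exact recovery of geometric planted matchings [17]. The identity $\mathbb Q_G=\mathbb Q_H$ is the likelihood equivalence of [9].

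## A.3 Discussion on Assumptions

- **Worst-case prior.** The rate for orientation is minimax. Some priors reveal the direction from fewer domains. The Dirichlet prior isolates the information carried by shared mechanisms.
- **Unknown shifts.** The lower bounds concern domain shifts and interventions with unknown targets. Known targets remove the search over pairs.
- **Markovianity and independent labels.** Algorithm 1 uses both, whereas S-FCI with exact distributions needs neither. Dropping them enlarges the model class, so the lower bounds persist.
- **Fixed graph size.** We determine the dependence on $N$, $m$ and $k$. The constants and running time are not optimized in $n$ or $d$, and the threshold on $m$ in Theorem 3 is not explicit.
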